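# Which Notions of Metric Fairness Survive Composition, and Under Which Deterministic Rules

Claude

*Autonomous unpublished manuscript*

### Abstract

Mossé [21] showed that multiplicative metric fairness behaves better than additive metric fairness under conjunctions and disjunctions of classifiers. We study this comparison for general notions of fairness and general rules for combining classifiers. A notion is given by any symmetric distance between outcome distributions which does not grow under post-processing and is nondegenerate and continuous at the fair coin. A rule is any deterministic map from bit strings to a fixed finite set. Its inputs come from independent classifiers, each of which may supply several bits.

For families of rules that depend on arbitrarily many inputs, we determine exactly when fairness can be guaranteed independently of the number of classifiers. The notion must be equivalent near zero to two-sided multiplicative metric fairness, and each rule must be a function of a polynomial of bounded degree with values in an abelian group of bounded order. Together these two conditions suffice. For two-sided multiplicative fairness there is a dichotomy: the worst-case loss of a family on $k$ classifiers is either bounded by a (non-explicit) constant or equal to $k$ for every $k$. If the classifiers are two-sided fair but only the acceptance probability of a binary composite is protected, the loss is either $k$ or $O(\sqrt k)$, and the exponent $1/2$ is best possible.

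**Keywords and phrases** algorithmic fairness, metric fairness, fairness under composition, minors of Boolean functions, modular polynomials

## 1 Introduction

A *classifier* $C$ assigns to each individual $u$ in a set $\mathcal U$ a probability distribution $C(u)$ on a finite set of outcomes. Dwork, Hardt, Pitassi, Reingold, & Zemel [11] call $C$ fair with respect to a metric $d$ on $\mathcal U$ if the distance between $C(u)$ and $C(v)$ never exceeds $d(u,v)$. Measuring that distance by total variation gives additive metric fairness. Their other proposal is the following.

▶ **Definition 1** (Two-sided multiplicative metric fairness). *Let $D_\infty(\mu,\nu)=\max_y|\ln(\mu(y)/\nu(y))|$, where $y$ ranges over the outcomes possible under $\mu$ or $\nu$. A classifier $C$ is* two-sided multiplicative metric fair *with respect to $d$ if $D_\infty(C(u),C(v))\le d(u,v)$ for all $u,v$.*

For a binary classifier this constrains both acceptance and rejection. Mossé [21] studied the version that constrains only acceptance. He proved that an AND of independent fair classifiers is fair with respect to the sum of their metrics, and that an OR is fair with respect to the maximum.

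The guarantee for OR does not depend on how many classifiers there are. Such a guarantee lets each designer work in isolation, without knowing how large the system will become. Whether one is available depends on both the notion of fairness and the rule.

▶ **Example 2** (The notion matters). Each of $k\ge2$ offices flags $v$ with probability $1/k$ and never flags $u$. A case is audited when its number of flags is odd. Each office treats $u$ and $v$ alike up to an additive $1/k$. Yet $v$ is audited with probability above $0.4$, and $u$ never is. Our results show that under Definition 1 this rule magnifies unfairness by at most a constant factor.

▶ **Example 3** (The rule matters). Each of $k$ committees approves $u$ with probability $0.51$ and $v$ with probability $0.49$. If unanimity is required, the ratio between their chances grows exponentially in $k$.

Chouldechova & Roth [9] ask for definitions of fairness that behave well under composition. We take good behavior to mean a guarantee independent of the number of classifiers, and we classify the pairs of a notion and a family of rules that have one.

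### Notions of fairness

▶ **Definition 4** (Treatment distance). *A* treatment distance *$D$ assigns a value in $[0,\infty]$ to every pair of distributions on a common finite set, so that:*

- *$D$ is symmetric;*
- *$D$ does not increase when the same randomized map is applied to both distributions;*
- *$D(\mathrm{Ber}(\frac12+t),\mathrm{Ber}(\frac12-t))$ is positive for $0<t\le\frac12$, and tends to $0$ as $t\to0$.*

*We call $D$* equivalent to $D_\infty$ *if, for all sequences of pairs, $D(\mu_j,\nu_j)\to0$ exactly when $D_\infty(\mu_j,\nu_j)\to0$.*

Besides $D_\infty$, examples include total variation, Hellinger distance, and the symmetrized Kullback–Leibler and finite-order Rényi divergences. None of these is equivalent to $D_\infty$, as the pairs $\mathrm{Ber}(p),\mathrm{Ber}(2p)$ with $p\to0$ show.

### Fairness under functional composition

Fix a finite set $\Sigma$ of final outcomes. A *rule* is a function $f:\{0,1\}^n\to\Sigma$. A family $\mathcal F$ of rules, of varying arities, is *wide* if its members depend on arbitrarily many of their inputs.

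▶ **Definition 5** (Composition, stability, loss). *To compose $k$ classifiers by $f$, partition the inputs of $f$ into $k$ possibly empty parts, and let independent classifiers $C_1,\dots,C_k$ supply the bits in the respective parts. Write $C_f(u)$ for the resulting distribution of the value of $f$.*

- *$\mathcal F$ is* stable *under $D$ if for every $\eta>0$ there is a $\delta>0$ with the following property. In every composition of any number of classifiers by any $f\in\mathcal F$,*
$$\max_iD(C_i(u),C_i(v))\le\delta\quad\text{implies}\quad D(C_f(u),C_f(v))\le\eta .$$
- *The* loss *$\Lambda_k(\mathcal F)$ is the least $\lambda\ge0$ such that, in every composition of $k$ classifiers by any $f\in\mathcal F$ and for every $\epsilon>0$,*
$$\max_iD_\infty(C_i(u),C_i(v))\le\epsilon\quad\text{implies}\quad D_\infty(C_f(u),C_f(v))\le\lambda\epsilon .$$

Thus, if each $C_i$ satisfies Definition 1 for $d_i$, then $C_f$ satisfies it for $\Lambda_k\cdot\max_id_i$. Multiplying likelihood ratios shows that $\Lambda_k\le k$. A classifier supplies several bits when it has more than two outcomes, or when the rule consults its decision in several places.

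Two properties of rules will govern stability. We identify strings with subsets of $[n]$ and write $\oplus$ for symmetric difference.

▶ **Definition 6** (Veto). *Given $x\subseteq[n]$ and disjoint, possibly empty blocks $B_1,\dots,B_k\subseteq[n]$, the function*
$$g(\omega)=f\Big(x\oplus\bigcup_{i\in\omega}B_i\Big),\qquad\omega\subseteq[k],$$
*is a* minor *of $f$. It is a* veto of size $k$ over $y$ *if $g(\emptyset)=y$ and $g(\omega)\ne y$ for all $\omega\neq\emptyset$. The* veto number *of $f$ is the largest size of a veto over any outcome.*

For binary outcomes, a veto over $1$ is an AND and a veto over $0$ is an OR, up to negating inputs.

▶ **Definition 7** (Modular complexity). *Let $A$ be an abelian group. A map $P:\{0,1\}^n\to A$ has* degree at most $\ell$ *if $P(x)=\sum_{S\subseteq x,\,|S|\le\ell}c_S$ for some coefficients $c_S\in A$. The* modular complexity *of $f$ is the least $K$ such that $f=\Gamma\circ P$, where $P$ has degree at most $K$, $|A|\le K$, and $\Gamma:A\to\Sigma$ is arbitrary.*

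Parity has bounded modular complexity. So does any rule that depends only on the number of edges, modulo $6$, which $x$ spans in a given graph.

### Our results

▶ **Theorem 8** (Notions). *Let $D$ be a treatment distance and $\mathcal F$ a wide family of rules. Then $\mathcal F$ is stable under $D$ if and only if $D$ is equivalent to $D_\infty$ and $\mathcal F$ has bounded modular complexity.*

Up to equivalence, then, the multiplicative distance is the only treatment distance under which any wide family is stable. If a wide family is unstable under it, as the majority rules are, no other treatment distance will help.

▶ **Theorem 9** (Rules). *For every family $\mathcal F$ of rules, the following are equivalent.*

1. *$\sup_k\Lambda_k(\mathcal F)<\infty$.*
2. *$\mathcal F$ is stable under $D_\infty$.*
3. *$\Lambda_k(\mathcal F)<k$ for some $k$.*
4. *$\mathcal F$ has bounded veto number.*
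5. *$\mathcal F$ has bounded modular complexity.*

Any saving over the trivial bound, for a single $k$, therefore forces a constant bound for all $k$. No family has a loss growing like $\sqrt k$ or $\log k$.

Intermediate growth does occur if, as in [21], we protect only acceptance by the composite. For $\Sigma=\{0,1\}$, define $\Lambda^{\rm acc}_k$ like $\Lambda_k$, with the same hypothesis on the $C_i$, but with the conclusion that the two acceptance probabilities of $C_f$ are within a factor $e^{\lambda\epsilon}$.

▶ **Theorem 10** (Acceptance). *Let $\Sigma=\{0,1\}$.*

- *If $\mathcal F$ has vetoes over $1$ of every size, then $\Lambda_k^{\rm acc}(\mathcal F)=k$ for all $k$.*
- *If its vetoes over $1$ have size at most $r$, then $\Lambda_k^{\rm acc}(\mathcal F)\le3\sqrt{rk}$.*

*For every $\eta>0$, some family of the second kind has $\Lambda^{\rm acc}_k\ge k^{1/2-\eta}$ for all large $k$.*

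Three remarks delimit these results. First, rules are deterministic. Following one classifier chosen at random, for instance, is stable even under total variation. Second, the necessity of bounded modular complexity uses classifiers that supply several inputs, whereas the necessity of $D_\infty$ uses only one-bit classifiers. Third, the bound on the loss in terms of the veto number comes from compactness and is not explicit. Example 22 shows that it must be at least exponential.

In §2 we derive Theorem 8 from Theorem 9. We prove Theorem 9 in §3 and Theorem 10 in §4.

### 1.1 Related work

Dwork & Ilvento [12] introduced functional composition and showed that additive metric fairness can fail under AND and OR. Mossé [21] obtained tight multiplicative bounds for these two rules. When $u,v$ are neighboring data sets, Definition 1 is pure differential privacy, so Theorem 9 also applies to non-adaptive composition of private mechanisms. There, Kairouz, Oh, & Viswanath [19] give the optimal bound when all outputs are released. Jiang, Zhang, & Joshi [18] save a factor of about two for the majority of identically distributed mechanisms. Post-processing is taken as an axiom for privacy notions by Kifer & Lin [20].

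Our minors are those of Pippenger [22]. That bounded-degree modular polynomials cannot represent large ANDs or ORs is classical [2, 3]. Our proof of the converse adapts ideas from dynamics:

- the link between recurrence along finite sums and nilpotent structure [5, 13, 16];
- the nilpotence of enveloping semigroups [10];
- the analysis of cube structures as towers of abelian extensions [1];
- the splitting of such structures by primes (compare [17]).

Those results do not directly cover disjoint blocks in a finite cube, so we give the whole argument.

To bound the loss we need a bound on first-level Fourier coefficients. Such bounds are known for Boolean-valued polynomials over $\mathbb F_2$ [7] and over any field [8], but we need arbitrary composite moduli. We lower the degree modulo $m$ by taking $m$ copies of the input, a device from Bourgain [6] and Green, Roy, & Straubing [15], and combine it with complex interpolation.

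### 1.2 Notation

For $x\in\{0,1\}^n$, let $\sigma(x)=2|x|-n$. Expectations over a cube are uniform.

For a map $g$ from $\{0,1\}^k$ to an abelian group, let $\partial g=\sum_\omega(-1)^{|\omega|}g(\omega)$. Taking minors does not raise degree, and $\partial g=0$ if $g$ has degree less than $k$. Conversely, by Möbius inversion, $g$ has degree at most $\ell$ if $\partial$ vanishes on all its $(\ell+1)$-dimensional faces.

A minor of a minor is a minor. By moving the base point $x$, any vertex can play the role of $\emptyset$ in a veto.

## 2 Notions of fairness

Near zero, every treatment distance lies between total variation and $D_\infty$. The first part of the next lemma is the usual reduction to randomized response [19].

▶ **Lemma 11.** *Let $D$ be a treatment distance. If $D_\infty(\mu_j,\nu_j)\to0$, then $D(\mu_j,\nu_j)\to0$. In particular $D(\mu,\mu)=0$. If $D(\mu_j,\nu_j)\to0$, then the total variation distance between $\mu_j$ and $\nu_j$ tends to $0$.*

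**Proof.** Suppose $D_\infty(\mu,\nu)\le\epsilon$ with $\epsilon>0$, and let $\frac12+t=e^\epsilon/(1+e^\epsilon)$. Consider the randomized map
$$1\mapsto\frac{e^\epsilon\mu-\nu}{e^\epsilon-1},\qquad0\mapsto\frac{e^\epsilon\nu-\mu}{e^\epsilon-1}.$$
It sends $\mathrm{Ber}(\frac12+t)$ to $\mu$ and $\mathrm{Ber}(\frac12-t)$ to $\nu$. This gives the first claim.

Now suppose an event has probabilities $p,q$ under $\mu,\nu$, with $p-q\ge4t>0$. Given its indicator $b$, output $1$ with probability $\frac12+\frac{2t}{p-q}\big(b-\frac{p+q}2\big)$. This sends $\mu,\nu$ to $\mathrm{Ber}(\frac12\pm t)$. So $D(\mu,\nu)$ is at least a positive quantity depending only on $t$. ◀

▶ **Proposition 12.** *If some wide family is stable under a treatment distance $D$, then $D$ is equivalent to $D_\infty$.*

**Proof.** Suppose not. By Lemma 11 there are pairs with $D\to0$ and $D_\infty$ bounded away from $0$. Post-process each pair to the indicator of one outcome. Using symmetry, we get a constant $\gamma<1$ and probabilities $p_j>0$ and $q_j\le\gamma p_j$ such that $D(\mathrm{Ber}(p_j),\mathrm{Ber}(q_j))\to0$. Lemma 11 gives $p_j-q_j\to0$, and hence $p_j\to0$.

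Fix $a>0$ with $e^{-a}>\gamma$, and put $k_j=\lfloor a/p_j\rfloor$. Simon [23] proved that a Boolean function of sensitivity $s$ depends on at most $s4^s$ variables. Apply this to the indicators of the outcomes of the rules in the wide family. We obtain a rule $f$, an input $x$, and $k_j$ coordinates such that flipping any one of them changes $f(x)$.

Let each of these coordinates be supplied by its own classifier, which departs from $x$ with probability $p_j$ for $u$ and $q_j$ for $v$. Hold the other coordinates at $x$. The outcome differs from $f(x)$ with probability at least
$$k_jp_j(1-p_j)^{k_j-1}\to ae^{-a}$$
for $u$, and with probability at most $k_jq_j\le\gamma a$ for $v$. By Lemma 11, $D(C_f(u),C_f(v))$ does not tend to $0$. This contradicts stability. ◀

**Proof of Theorem 8, given Theorem 9.** By Proposition 12, stability forces $D$ to be equivalent to $D_\infty$. Equivalent distances have the same stable families, and Theorem 9 identifies the stable families for $D_\infty$. ◀

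## 3 Functional composition

In Theorem 9, (1) clearly implies (2) and (3). We show in §3.1 that each of these implies (4), in §3.2 that (5) implies (1), and in §3.3 that (4) implies (5).

### 3.1 Vetoes

▶ **Lemma 13.** *Suppose $f$ has a veto of size $k$ over $y$, and let $\epsilon>0$. There is a composition of $k$ classifiers, each with $D_\infty(C_i(u),C_i(v))=\epsilon$, in which $y$ is $e^{k\epsilon}$ times as likely for $u$ as for $v$.*

**Proof.** Let $C_i$ supply the block $B_i$. It agrees with $x$ there with probability $e^\epsilon/(1+e^\epsilon)$ for $u$ and $1/(1+e^\epsilon)$ for $v$, and otherwise flips the whole block. Let $C_1$ also supply the remaining bits, always as in $x$. The outcome is $y$ exactly when no block is flipped. ◀

So if (4) fails, then (2) and (3) both fail.

We will use the finite unions theorem [14]: for all $c,j$ and all sufficiently large $k$, every $c$-coloring of the nonempty subsets of $[k]$ admits $j$ disjoint nonempty sets whose nonempty unions all have the same color.

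▶ **Lemma 14.**

*(a) If $f$ takes the value $y$ and has no veto of size $r+1$ over $y$, then $\Pr[f=y]\ge2^{-r}$.*

*(b) For every $r$ there is an $R=R(r)$ with the following property. If two rules on the same cube have veto number at most $r$ and agree on all sets of size at most $R$, then they are equal.*

*(c) The veto number is bounded by a function of the modular complexity.*

**Proof.** (a) Induct on $n$. If $f^{-1}(y)$ is a single point, then $n\le r$. Otherwise some coordinate takes both values on $f^{-1}(y)$. Apply the inductive hypothesis to both restrictions of that coordinate.

(b) Let $x$ be a minimal set on which the rules $f,f'$ differ. For each nonempty $\omega\subseteq x$ we have $f(x\setminus\omega)=f'(x\setminus\omega)$. So at least one of the two rules has different values at $x\setminus\omega$ and at $x$. Color $\omega$ by such a rule. If $|x|$ is large in terms of $r$, the finite unions theorem gives a veto of size $r+1$ for one of them.

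(c) Let $f=\Gamma\circ P$ have modular complexity at most $K$. Given a minor with sufficiently many blocks, color each nonempty $\omega$ by the corresponding value of $P$. The finite unions theorem gives a minor $g$ of $P$, on $K+1$ disjoint unions of blocks, which has a single value $c$ away from $\emptyset$. Then $0=\partial g=g(\emptyset)-c$. So the value $f(x)$ recurs, and the given minor is not a veto. ◀

### 3.2 Modular rules have bounded loss

We first reduce fairness to a statement about uniformly random bits.

▶ **Lemma 15.** *Suppose that $|\mathbb E[\sigma\mid g=y]|\le L$ for every $k$-variable minor $g$ of $f$ that takes the value $y$. In any composition of $k$ classifiers with $\max_iD_\infty(C_i(u),C_i(v))\le\epsilon$, the probabilities of $y$ for $u$ and $v$ are within a factor $e^{2L\epsilon}$.*

**Proof.** We may assume $\epsilon>0$. For $0\le t\le1$, let $\mu_i$ be the distribution proportional to $C_i(u)^{1-t}C_i(v)^t$ on the common support. Then $\frac{d}{dt}\mu_i=\mu_is_i$, where $s_i$ is the log-likelihood ratio minus its mean under $\mu_i$. In particular $|s_i|\le2\epsilon$. Hence
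$$\mu_i^1=\mu_i\Big(1+\frac{s_i}{2\epsilon}\Big)\quad\text{and}\quad\mu_i^0=\mu_i\Big(1-\frac{s_i}{2\epsilon}\Big)$$
are probability distributions. They satisfy $\mu_i=\frac12(\mu_i^1+\mu_i^0)$ and $\frac d{dt}\mu_i=\epsilon(\mu_i^1-\mu_i^0)$.

Draw all $a_i^b\sim\mu_i^b$ independently, and let $g(\omega)=f(a_1^{\omega_1},\dots,a_k^{\omega_k})$. This is a random $k$-variable minor of $f$. Let $\pi(t)$ be the probability of $y$ under $\mu_1\otimes\dots\otimes\mu_k$. By the product rule,
$$\pi(t)=\mathbb E_g\mathbb E_\omega[1_{g(\omega)=y}],\qquad\pi'(t)=2\epsilon\,\mathbb E_g\mathbb E_\omega[1_{g(\omega)=y}\,\sigma(\omega)].$$
Thus $|\pi'|\le2L\epsilon\,\pi$, and integrating gives the claim. ◀

To bound $L$, we let the bits have complex biases. For $z\in\mathbb C$, let $\nu_z$ give mass $(1+z)/2$ to $1$ and mass $(1-z)/2$ to $0$. Write $\mathrm i=\sqrt{-1}$. For $P:\{0,1\}^n\to\mathbb Z/m$ and $\zeta=e^{2\pi\mathrm i/m}$, put
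$$S_P(z_1,\dots,z_n)=\sum_x\zeta^{P(x)}\prod_i\nu_{z_i}(x_i).$$
Let $\Delta_\theta$ be the convex hull of $\pm1$ and $\pm\mathrm i\theta$.

▶ **Proposition 16.** *For all $m\ge2$ and $\ell\ge0$ there is a $\theta\in(0,1]$ such that $|S_P|\le1$ on $\Delta_\theta^n$, for every $n$ and every $P:\{0,1\}^n\to\mathbb Z/m$ of degree at most $\ell$.*

**Proof.** The case $\ell=0$ is trivial. Suppose $\theta'$ works for degree $\ell-1$. We will choose $N\ge2m$ in terms of $m$, and then $\theta$ small in terms of $m,N,\theta'$. Implied constants depend only on $m$ and $N$.

*Step 1: flows.* Let $Y=\{0,1\}^N$. For nonempty $J\subseteq[N]$, a *$J$-edge* is a pair $(y,y\cup J)$ with $y\cap J=\emptyset$. A *$J$-flow* is a real combination $\sum_yt_y(\delta_{y\cup J}-\delta_y)$ over the $J$-edges, and its *size* is $2^N\max|t_y|$. A *short flow* is a sum of $\{j\}$-flows over $j\in[N]$, and its size is the sum of their sizes.

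Let $\rho$ be a probability measure on $Y$ with all masses at least $2^{-N-1}$. Let $w$ be a $J$-flow or a short flow of size at most $\tau/2$. Then
$$\rho+\mathrm iw\ \text{ is a convex combination of point masses and copies of }\nu_{\pm\mathrm i\tau}\text{ on the edges of }w. \tag{1}$$
To see this, give weight $2|t|/\tau$ to an edge with coefficient $t$, with the sign of $t$. This produces the imaginary part $w$ and uses real mass at most $2^{-N-1}$ at each vertex. Point masses supply the rest.

*Step 2: a decomposition.* We have $\nu_{\mathrm i\theta}^{\otimes N}=2^{-N}(1+\mathrm i\theta\sigma)+O(\theta^2)$. Divide $Y$ into classes according to $|y|\bmod m$, and let $r_a$ be the sum of $2^{-N}\sigma$ over class $a$. For $0\le b<m$,
$$\mathbb E\big[\sigma(y)\zeta^{b|y|}\big]=N\,\frac{\zeta^b-1}2\Big(\frac{1+\zeta^b}2\Big)^{N-1}.$$
It follows that $\sum_ar_a=0$ and $|r_a|\le N\cos(\pi/m)^{N-1}$.

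For $0\le a\le m-2$, spread a total coefficient $-(r_0+\dots+r_a)$ evenly over the $\{1\}$-edges from class $a$ to class $a+1$. As $N\to\infty$ there are $(1/m+o(1))2^{N-1}$ such edges. The resulting $\{1\}$-flow $w$ has class sums $r_a$, and its size tends to $0$. Fix $N\ge 2m$ so that this size is at most $1/12$.

Each class is connected by the $J$-edges with $|J|=m$. Indeed, such edges change the weight by $m$. Also, every point has $m$ zeros or $m$ ones, so a zero and a one can be exchanged in two steps, by adding and removing (in some order) two $m$-sets that differ in one element.

Since $2^{-N}\sigma-w$ sums to zero on each class, it is therefore a sum of $J$-flows with $|J|=m$. The imaginary part of the $O(\theta^2)$ error has total mass zero, so it is a short flow of size $O(\theta^2)$. For small $\theta$ we conclude that
$$\operatorname{Im}\nu_{\mathrm i\theta}^{\otimes N}=w_0+\sum_{|J|=m}w_J,$$
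where $w_0$ is a short flow of size at most $\theta/6$ and each $w_J$ is a $J$-flow of size $O(\theta)$.

*Step 3: two bounds.* Fix $n$, and let $M$ be the maximum of $|S_P(z)|$ over $P$ of degree at most $\ell$ and $z\in\Delta_\theta^n$. Since $S_P$ is affine in each $z_i$, the maximum is attained with every $z_i\in\{\pm1,\pm\mathrm i\theta\}$. If $z_i=\pm1$, substitute the corresponding constant for $x_i$ in $P$, after which $z_i$ is irrelevant. If $z_i=-\mathrm i\theta$, negate $x_i$. So we may choose $P$ with $M=|S_P(\mathrm i\theta,\dots,\mathrm i\theta)|$.

For a complex measure $\mu$ on $Y$, define
$$F(\mu)=\sum_{y_1,\dots,y_n\in Y}\zeta^{P(x^1)+\dots+P(x^N)}\prod_i\mu(y_i),\qquad\text{where }x^j=(y_{1,j},\dots,y_{n,j}).$$
Then $|F(\nu_{\mathrm i\theta}^{\otimes N})|=M^N$. Take $\mu=\rho+\mathrm iw$ as in (1) and expand each factor $\mu(y_i)$. This writes $F(\mu)$ as an average of terms, in each of which every $y_i$ is either fixed or ranges over one edge.

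- If $w$ is a short flow and $\tau=\theta$, each term is a product of $N$ values of $S_P$ on $\Delta_\theta^n$. So $|F(\mu)|\le M^N$.
- If $w$ is a $J$-flow with $|J|=m$ and $\tau=\theta'$, describe each free $y_i$ by a bit $b_i$. For $j\notin J$ the string $x^j$ is fixed. For $j\in J$ we have $x^j_i=b_i$ at every free $i$. Each degree-$\ell$ monomial in the $b_i$ thus occurs $m$ times in the exponent with the same coefficient, and cancels. By induction, $|F(\mu)|\le1$.

*Step 4: interpolation.* Choose smooth nonnegative functions $h_0$ and $h_J$ (for $|J|=m$) on the unit circle, each of mean $1$. Take $h_0\le3$ supported in the upper half, and take the $h_J$ with disjoint supports in the lower half. Let $\varphi_0,\varphi_J$ be holomorphic on the unit disc and continuous on its closure, with these functions as their imaginary parts on the circle, and with value $\mathrm i$ at $0$. Put
$$\mu(\xi)=\operatorname{Re}\nu_{\mathrm i\theta}^{\otimes N}+\varphi_0(\xi)w_0+\sum_J\varphi_J(\xi)w_J .$$
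Then $\mu(0)=\nu_{\mathrm i\theta}^{\otimes N}$.

On the circle, $\operatorname{Re}\mu(\xi)$ has total mass $1$ and is within $O(\theta)$ of uniform, so for small $\theta$ it can serve as $\rho$. On the upper half, $\operatorname{Im}\mu(\xi)$ is a short flow of size at most $\theta/2$. On the lower half, it is a single $J$-flow of size $O(\theta)$, which is at most $\theta'/2$ for small $\theta$. None of these conditions on $\theta$ involves $n$.

The mean value property of $F(\mu(\xi))$ and Step 3 now give $M^N\le\frac12M^N+\frac12$. Hence $M\le1$. ◀

**Proof that (5) implies (1).** Let $f$ have modular complexity at most $K$, where $K\ge2$. The same holds for every minor $g$. By Fourier expansion on $A$, the indicator $1_{g=y}$ is a combination of at most $K$ functions $\zeta^{P}$, with coefficients of modulus at most $1$. Here $m=K!$ and each $P$ has degree at most $K$.

Take $\theta$ from Proposition 16. The set $\Delta_\theta$ contains the disc of radius $\theta/2$, and the derivative of $S_P(z,\dots,z)$ at $0$ is $\mathbb E[\zeta^P\sigma]$. Cauchy's estimate bounds this by $2/\theta$. So $|\mathbb E[1_{g=y}\sigma]|\le2K/\theta$.

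By Lemma 14(c), the veto number of $f$ is at most some $r=r(K)$. By Lemma 14(a), Lemma 15 applies with $L=2^{r+1}K/\theta$, for every $k$ and $y$. ◀

### 3.3 Rules without large vetoes are modular

We will pass from a sequence of rules to a compact limit space on which a nilpotent group acts. We first study such spaces in the abstract.

A *filtration of step at most $s$* on a group $G$ is a chain of subgroups $G=G_0=G_1\supseteq G_2\supseteq\cdots$ with $[G_i,G_j]\subseteq G_{i+j}$ and $G_{s+1}=\{1\}$. For $S\subseteq[k]$, let $\langle g\rangle_S\in G^{\{0,1\}^k}$ have entry $g$ at the vertices $\omega\supseteq S$ and entry $1$ elsewhere. Let $H^k$ be the group generated by the $\langle g\rangle_S$ with $g\in G_{|S|}$. This is the Host–Kra cube group.

We have
$$[\langle g\rangle_S,\langle g'\rangle_T]=\langle[g,g']\rangle_{S\cup T}.\tag{2}$$
So for each $j$, the generators with $|S|>j$ generate a normal subgroup, and modulo it the generators belonging to distinct sets of size $j$ commute. Consequently, every element of $H^k$ is a product $\prod_S\langle g_S\rangle_S$ with $g_S\in G_{|S|}$, in which each $S$ occurs once and larger sets stand further to the left.

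▶ **Definition 17.** *A* system *is a compact, Hausdorff, totally disconnected space $\Omega$ with a transitive action of a group $G$ carrying a filtration of finite step, such that each set of* cubes *$Q^k=H^k\cdot(h,\dots,h)\subseteq\Omega^{\{0,1\}^k}$ is closed. A* polynomial *on $\Omega$ is a continuous map $\phi$ to a finite abelian group such that, for some $\ell$, $\partial(\phi\circ c)=0$ for all $c\in Q^{\ell+1}$.*

The action is not assumed continuous. The set $Q^k$ does not depend on $h$. Faces of cubes are cubes, so $\phi\circ c$ has degree at most $\ell$ for cubes $c$ of every dimension. A finite tuple of polynomials is a polynomial.

▶ **Lemma 18.** *For $k\ge1$, the configuration $(h,\dots,h,h')$, with $h'$ at the vertex $[k]$, lies in $Q^k$ if and only if $h'\in G_kh$.*

**Proof.** If $h'=gh$ with $g\in G_k$, apply $\langle g\rangle_{[k]}$. Conversely, write the cube as $\prod_S\langle g_S\rangle_S\cdot(h,\dots,h)$ in the order above. If $g_S$ fixes $h$ for all $S\subsetneq\omega$, then the entry at $\omega$ is $g_\omega h$. By induction, $g_\omega$ fixes $h$ for every $\omega\ne[k]$, and $h'=g_{[k]}h$. ◀

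▶ **Lemma 19.** *Let $A,B$ be finite abelian $p$-groups and let $\Theta:A\to B$ be any map. If $P:\{0,1\}^k\to A$ has degree at most $\ell$, then the degree of $\Theta\circ P$ is bounded in terms of $A,B,\ell$.*

**Proof.** Write $A$ as a quotient of $\mathbb Z^t$. Lift $P$ to polynomials $P_1,\dots,P_t$ of degree at most $\ell$ with nonnegative integer coefficients. As a function on $\mathbb Z^t$, $\Theta$ has period $q$ in each coordinate, for some power $q$ of $p$.

Let $T_i$ be the shift in coordinate $i$, and let $p^bB=0$. Since $(T_i-1)^q\equiv T_i^q-1\pmod p$, we have $(T_i-1)^{qb}\Theta=0$. By Newton's formula, $\Theta\circ P$ is a combination, with coefficients in $B$, of the functions $\prod_i\binom{P_i}{j_i}$ with all $j_i<qb$. Each of these is integer-valued and has degree at most $\ell tqb$ over $\mathbb Q$. Its coefficients are integers by Möbius inversion. ◀

▶ **Proposition 20.** *If the group of a system has finite exponent, then polynomials separate the points of $\Omega$.*

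We will use separation through the following consequence. Let $Q$ be a closed subset of a finite power of $\Omega$, and let $\alpha$ be a continuous map from $Q$ to a finite set. Then $\alpha(c)$ is determined by the values of a single polynomial on the entries of $c$. Indeed, the pairs with $\alpha(c)\ne\alpha(c')$ form a compact set, so finitely many polynomials distinguish all of them.

**Proof.** *Case 1: the exponent is a power of a prime $p$.* We show by induction on the step $s$ that polynomials with values in $p$-groups separate points. If $s=0$, then $\Omega$ is a point.

Let $s\ge1$, and replace $G$ by its image in the permutations of $\Omega$. The subgroup $Z=G_s$ is central, so by transitivity it acts freely. We write it additively. For $c\in Q^{s+1}$ and $a\in Z^{\{0,1\}^{s+1}}$, we claim that
$$a\cdot c\in Q^{s+1}\iff\partial a=0.\tag{3}$$
By Möbius inversion, $a=\sum_S\langle b_S\rangle_S$ with $b_S\in Z$ and $b_{[s+1]}=\pm\partial a$. All the other summands lie in $H^{s+1}$ and may be discarded. Since $a$ is central, we may also translate $c$ to a constant cube. Now (3) follows from Lemma 18 and $G_{s+1}=\{1\}$.

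Fix $h_0\in\Omega$. By Lemma 18 the orbit $Zh_0$ is closed. Give $Z$ the topology of this orbit. For $a\in Z$ and $h,h'\in\Omega$, consider the $(s+1)$-dimensional configuration with lower face $(h_0,\dots,h_0,ah_0)$ and upper face $(h,\dots,h,h')$. It is a cube exactly when $h'=ah$. This follows from Lemma 18 on the upper face, and from (3) applied to the cube which is $h_0$ on the lower face and $h$ on the upper face.

The action $Z\times\Omega\to\Omega$ therefore has a closed graph, and so is continuous. In particular addition on $Z$ is continuous, and then negation has a closed graph too. Thus $Z$ is a compact totally disconnected group, and its open subgroups intersect in $\{0\}$.

For a closed subgroup $Z'\subseteq Z$, the quotient $\Omega/Z'$ is compact, Hausdorff and totally disconnected. Indeed, given two orbits, take a clopen set $U$ containing the first and missing the second. Then $Z'U$ is an invariant clopen set separating them.

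In particular, $\Omega/Z$ with the group $G/Z$ is a system of step at most $s-1$, whose cubes are the images of the cubes of $\Omega$. By induction, polynomials into $p$-groups separate distinct $Z$-orbits.

It remains to separate $h$ from $ah$, for $0\ne a\in Z$. Choose an open subgroup $Z'$ not containing $a$. The finite $p$-group $B=Z/Z'$ acts freely on $\Omega/Z'$. Every point there has a clopen neighborhood with disjoint $B$-translates. Take finitely many such neighborhoods whose translates cover the space, and remove from each the translates of the earlier ones. Their union is a clopen set meeting every $B$-orbit once. This gives a continuous map $\psi:\Omega\to B$ with
$$\psi(bh)=\psi(h)+(b\bmod Z')\qquad\text{for all }b\in Z,\ h\in\Omega.$$
It separates $h$ from $ah$. We show that it is a polynomial.

By (3), for $c\in Q^{s+1}$ the value $\partial(\psi\circ c)$ depends only on the image of $c$ in $\Omega/Z$. It depends continuously on that image, because a continuous surjection of compact Hausdorff spaces is a quotient map. By induction and the consequence of separation noted above,
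$$\partial(\psi\circ c)=\Theta\big((\phi(c_\omega))_\omega\big)$$
for some polynomial $\phi$ into a $p$-group and some map $\Theta$.

Now let $c\in Q^{s+1+k}$, with faces $c^\eta\in Q^{s+1}$ indexed by $\eta\in\{0,1\}^k$. By Lemma 19, the map $\eta\mapsto\partial(\psi\circ c^\eta)$ has degree bounded independently of $c$ and $k$. For large $k$, its alternating sum therefore vanishes. That sum is $\partial(\psi\circ c)$.

*Case 2: arbitrary exponent $m$.* A nilpotent group of finite exponent is the direct product of its Sylow subgroups $G(p)$. Write $g_p$ for the component of $g$ in $G(p)$.

Fix a prime $p\mid m$. Choose $t\ge1$ congruent to $1$ modulo the $p$-part of $m\cdot s!$, and to $0$ modulo the complementary factor. Then $g^t=g_p$ for all $g$, and $m$ divides $\binom ti$ for $2\le i\le s$. So the endomorphism $g\mapsto g_p$ preserves every subgroup, including the stabilizer of a base point $h_0$. Hence
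$$\pi_p(gh_0)=g_ph_0$$
is well defined. The maps $\pi_p$ jointly separate points, because an element fixes $h_0$ if all its components do.

We claim that $\pi_p$ is continuous. Let $V\subseteq Q^t$ be the compact set of cubes with $c_\emptyset=h_0$ whose entry $c_\omega$ depends only on $|\omega|$. Suppose $c\in V$ equals $h_0$ at all vertices of size less than $i$. By Lemma 18, its entry at size $i$ is $g_ih_0$ for some $g_i\in G_i$. Applying the inverse of $\prod_{|S|=i}\langle g_i\rangle_S$ gives a member of $V$ which equals $h_0$ up to size $i$. By induction, every $c\in V$ has the form
$$c_\omega=g_1^{|\omega|}\,g_2^{\binom{|\omega|}2}\cdots g_s^{\binom{|\omega|}s}\,h_0 .$$
So $c_{[t]}=g_1^th_0=\pi_p(c_{\{1\}})$. Every point $gh_0$ occurs as $c_{\{1\}}$, for the cube $c_\omega=g^{|\omega|}h_0$. The graph of $\pi_p$ is thus a continuous image of $V$, so it is closed. This proves the claim.

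It follows that $\pi_p(\Omega)$, with the filtration $G_j\cap G(p)$, is a system with cubes $\pi_p(Q^k)$. Its polynomials separate its points by Case 1, and composing them with $\pi_p$ gives polynomials on $\Omega$. ◀

We now return to rules. The next proposition gives the desired structure after a bounded number of inputs have been set to zero.

▶ **Proposition 21.** *For every $r$ there is a $K=K(r,|\Sigma|)$ with the following property. If $f$ has veto number at most $r$, then there is a set $W$ of at most $K$ inputs such that $x\mapsto f(x\setminus W)$ has modular complexity at most $K$.*

**Proof.** Suppose that for each $K$ there is a counterexample $f_K$, on $n_K$ inputs. Fix a nonprincipal ultrafilter on the indices $K$, to which "almost all" will refer. Let $I$ be the ultraproduct of the sets $[n_K]$, and let $\mathrm{Fin}$ be the collection of finite subsets of $I$.

Each $a\in\mathrm{Fin}$ is represented by sets $a_K\subseteq[n_K]$. Let $f(a)$ be the value that $f_K(a_K)$ takes for almost all $K$. Then $f:\mathrm{Fin}\to\Sigma$ has no veto of size $r+1$.

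*Step 1: limits of shifts.* Let $X=\Sigma^{\mathrm{Fin}}$ with the product topology. For $b\in\mathrm{Fin}$, define the continuous map $T_b:X\to X$ by $(T_bh)(a)=h(a\cup b)$. A *$k$-frame* is a tuple $\beta=(b_0,\dots,b_k)$ of disjoint, possibly empty members of $\mathrm{Fin}$. Put $b_\omega=b_0\cup\bigcup_{i\in\omega}b_i$ and $T_\beta=(T_{b_\omega})_{\omega\subseteq[k]}$. In the compact space $(X^X)^{\{0,1\}^k}$, define
$$E^k=\bigcap_{W\in\mathrm{Fin}}E^k_W,\qquad E^k_W=\overline{\{T_\beta:\beta\text{ is a $k$-frame avoiding }W\}}.$$

The set $E^k$ contains the identity. It is closed under entrywise composition, as follows. Let $e,e'\in E^k$, and let $\beta$ avoid $W$. Approximate $e'$ by frames avoiding both $W$ and $\beta$. Since $T_\beta$ is continuous, this shows $T_\beta e'\in E_W^k$. Right multiplication is always continuous, so $ee'\in E^k_W$.

Let $\Omega=E^0f$. It is compact and invariant under $E^0$. Every entry of a member of $E^k$ lies in $E^0$. Let $\mathcal G^k$ consist of the restrictions of members of $E^k$ to $\Omega$. Put $G=\mathcal G^0$ and $Q^k=\mathcal G^k\cdot(f,\dots,f)$. The sets $Q^k$ are compact. Approximating by frames that avoid the finitely many coordinates involved gives two facts:

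- No $h\in\Omega$ has a veto of size $r+1$.
- For $c\in Q^k$ and $a\in\mathrm{Fin}$, the function $\omega\mapsto c_\omega(a)$ is a minor of $f$.

*Step 2: each $\mathcal G^k$ is a group.* Let $e\in G$ be idempotent, let $h\in\Omega$, and put $h'=eh$, so that $eh'=h'$. Suppose $h'(a)\ne h(a)$ for some $a$.

By approximating $e$, choose $b_1,\dots,b_{r+1}$ in turn, disjoint from $a$ and from each other, so that both $T_{b_j}h$ and $T_{b_j}h'$ agree with $h'$ on all subsets of $a\cup b_1\cup\dots\cup b_{j-1}$. Removing blocks one at a time, starting from the last, shows that $h(a\cup\bigcup_{j\in\omega}b_j)=h'(a)$ for every nonempty $\omega$. This is a veto of size $r+1$ for $h$, which is impossible. So $e$ is the identity.

The Ellis–Numakura lemma states that a nonempty compact Hausdorff semigroup with continuous right multiplications contains an idempotent (see [13]). Apply it to $\mathcal G^ke$, for any $e\in\mathcal G^k$. The idempotent is the identity in each entry, so $e$ has a left inverse. Hence $\mathcal G^k$ is a group, and $G$ is transitive on $\Omega$.

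*Step 3: $\Omega$ is a system.* We may permute the blocks $b_1,\dots,b_k$ of a frame, insert an empty block, delete a block, or merge a block into $b_0$. So the groups $\mathcal G^k$ are closed under permuting directions, adding a dummy direction, and passing to faces.

Define $G_j=\{g\in G:\langle g\rangle_{[j]}\in\mathcal G^j\}$. The frames $(\emptyset,b)$ show that $G_1=G_0=G$. Passing to an upper face shows that $G_{j+1}\subseteq G_j$. Dummy directions show that $\langle g\rangle_S\in\mathcal G^k$ whenever $g\in G_{|S|}$. Then (2), with $S,T$ disjoint, gives $[G_i,G_j]\subseteq G_{i+j}$.

If $g\in G_{r+1}$ and $h\in\Omega$, then $(h,\dots,h,gh)\in Q^{r+1}$. Were $(gh)(a)\ne h(a)$, evaluation at $a$ would give a veto of size $r+1$ for $f$. So $G_{r+1}=\{1\}$.

Finally, $\mathcal G^k=H^k$. Given $e\ne1$ in $\mathcal G^k$, take a smallest $\omega$ with $e_\omega\ne1$. The face below $\omega$ shows that $e_\omega\in G_{|\omega|}$. Multiplying by $\langle e_\omega^{-1}\rangle_\omega$ clears this entry, and otherwise changes only entries at larger sets. Repeating this reduces $e$ to $1$.

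*Step 4: $G$ has finite exponent.* Call a sequence $w:\mathbb Z\to\Sigma$ *tame* if, for all $j$ and $k$, the rule $\omega\mapsto w(j+|\omega|)$ on $\{0,1\}^k$ has veto number at most $r$. Shifts and reversals of tame sequences are tame. By Lemma 14(b), a tame sequence is therefore determined, in both directions, by $R(r)+1$ consecutive terms.

So there are finitely many tame sequences. The shift permutes them, so they have a common period $m$. For $g\in G$, $h\in\Omega$ and $a\in\mathrm{Fin}$, the sequence $j\mapsto(g^jh)(a)$ is tame, because $(g^{j+|\omega|}h)_\omega$ is a cube. Hence $g^m=1$.

*Step 5: back to finite rules.* By Proposition 20, there are a polynomial $\phi:\Omega\to A$ and a map $\Gamma$ with $h(\emptyset)=\Gamma(\phi(h))$ for all $h\in\Omega$. Choose $\ell$ with $\partial(\phi\circ c)=0$ on $Q^{\ell+1}$. Being continuous, $\phi$ depends on finitely many coordinates:
$$\phi(h)=\Psi(h(a_1),\dots,h(a_t)).$$
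Extend $\Psi$ arbitrarily to $\Sigma^t$, so that $\phi$ is defined and continuous on $X$.

The conditions $(e_\emptyset f)(\emptyset)=\Gamma(\phi(e_\emptyset f))$ and $\sum_\omega(-1)^{|\omega|}\phi(e_\omega f)=0$ define an open set of tuples $e$, and this set contains $E^{\ell+1}$. By compactness it contains $E_W^{\ell+1}$ for some finite $W$. So, on the finite sets $b$ avoiding $W$, the function
$$P(b)=\Psi(f(a_1\cup b),\dots,f(a_t\cup b))$$
has degree at most $\ell$, and $f(b)=\Gamma(P(b))$.

Define $P_K$ on the subsets of $[n_K]\setminus W_K$ by using the same formula with $f_K$, and then deleting all terms of degree above $\ell$. For each fixed $R$, and for almost all $K$, the rules $f_K$ and $\Gamma\circ P_K$ agree on all such subsets of size at most $R$. Otherwise the exceptions would define a finite $b\subseteq I\setminus W$ with $f(b)\ne\Gamma(P(b))$.

By Lemma 14(c), both rules have veto number bounded independently of $K$. By Lemma 14(b), for almost all $K$ they agree on all sets avoiding $W_K$. For $K\ge\max(|W|,|A|,\ell)$ this contradicts the choice of $f_K$. ◀

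**Proof that (4) implies (5).** Let $f$ have veto number at most $r$, and let $R=R(r)$. Here "bounded" means bounded in terms of $r$ and $|\Sigma|$.

We build sets $\emptyset=W_0\subseteq W_1\subseteq\dots\subseteq W_{R+1}$ of bounded size. Given $W_{j-1}$, apply Proposition 21 to each restriction of $f$ obtained by fixing the inputs in $W_{j-1}$. Let $W_j$ be the union of $W_{j-1}$ and all the resulting sets. Then, for each $a\subseteq W_{j-1}$, there is a polynomial $P_{j,a}$ of bounded degree, into a group of bounded order, such that
$$P_{j,a}(b)\text{ determines }f(a\cup b)\quad\text{for all }b\text{ avoiding }W_j.$$

Cut an input $x$ into the $R+2$ blocks
$$x\cap(W_1\setminus W_0),\ \dots,\ x\cap(W_{R+1}\setminus W_R),\ x\setminus W_{R+1}.$$
Let $g_x$ be the minor of $f$ with these blocks and base point $\emptyset$. Its value at the full set is $f(x)$. By Lemma 14(b), $g_x$ is determined by its values at the sets $\omega$ with $|\omega|\le R$.

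Each such $\omega$ omits some $j\le R+1$. Hence $g_x(\omega)=f(a\cup b)$, where $a\subseteq W_{j-1}$ and $b$ avoids $W_j$. Both $a$ and $b$ are intersections of $x$ with sets that do not depend on $x$. So $f(x)$ is determined by the bits of $x$ in $W_{R+1}$, which are linear polynomials modulo $2$, together with boundedly many polynomials of the form $x\mapsto P_{j,a}(x\cap U)$. The tuple of all these polynomials has bounded degree and takes values in a group of bounded order. This completes the proof of Theorem 9. ◀

## 4 Protecting only acceptance

Let $\Sigma=\{0,1\}$. We write $\Lambda_k(f)$ and $\Lambda^{\rm acc}_k(f)$ for the losses of the family $\{f\}$.

Suppose each of the $n$ inputs of $f$ comes from its own classifier, which accepts $u$ with probability $(1+\delta)/2$ and $v$ with probability $(1-\delta)/2$. As $\delta\to0$, each classifier has $D_\infty=2\delta+o(\delta)$, and the acceptance probabilities of the composite differ by $2\delta|\mathbb E[f\sigma]|+o(\delta)$. Since $|\ln p-\ln q|\ge|p-q|$ on $(0,1]$,
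$$\Lambda_n(f)\ge\Lambda_n^{\rm acc}(f)\ge|\mathbb E[f\sigma]|.\tag{4}$$

**Proof of Theorem 10.** The first claim follows from Lemma 13.

For the second, let $g$ be a $k$-variable minor that takes the value $1$. By Lemma 14(a) and Jensen's inequality, for every real $t$,
$$\exp\big(t\,\mathbb E[\sigma\mid g=1]\big)\le2^r\,\mathbb E[e^{t\sigma}]\le2^re^{kt^2/2}.$$
Optimizing over $t$ gives $|\mathbb E[\sigma\mid g=1]|\le\sqrt{2rk\ln2}$. Lemma 15 then bounds the loss by $3\sqrt{rk}$.

For the lower bound, choose $r$ with $(r+1)/2^r<\eta$. Let $U$ be the set of integers in $[k/2+\sqrt k,\,k/2+2\sqrt k]$, and let $N=|U|$. By Behrend's theorem [4], $U$ has a subset of size $N^{1-o(1)}$ with no three-term arithmetic progression.

A *Hilbert cube* is a set $\{w+\sum_{i\in\omega}a_i:\omega\subseteq[r]\}$, where the $a_i$ are nonzero integers. By changing $w$ we may take them positive. A Hilbert cube inside the Behrend set has $2^r$ distinct elements. Indeed, two equal subset sums would give two disjoint nonempty sets with equal sums, and hence a three-term progression.

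There are at most $N^{r+1}$ such cubes. Keep each element of the Behrend set independently with probability $N^{-(r+1)/2^r}$. On average at most one cube survives, and we delete one element from each survivor. For large $k$, this gives a set $T\subseteq U$ of size at least $N^{1-\eta}$ containing no Hilbert cube.

Let $f:\{0,1\}^k\to\{0,1\}$ reject exactly when $|x|\in T$. In a veto of size $r+1$ over $1$, each block would change the weight by a nonzero amount. The weights on the face where the last block is flipped would then form a Hilbert cube in $T$. So $f$ has no such veto. On the other hand,
$$|\mathbb E[f\sigma]|=\sum_{j\in T}2^{-k}\binom kj(2j-k),$$
and each summand is at least a positive absolute constant. By (4), $\Lambda_k^{\rm acc}(f)\ge k^{1/2-\eta}$ for large $k$. These rules, one for each large $k$, form the required family. ◀

The same inequality limits any explicit version of Theorem 9.

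▶ **Example 22** (The loss can be exponential in the veto number). Choose the values $f(x)$ independently, with $f(x)=1$ having probability $2/3$ if $|x|>n/2$ and $1/3$ otherwise. Let $r=\lceil2\log_2n\rceil$.

There are at most $(2r+2)^n$ choices of a base point and $r$ nonempty blocks. Each is a veto with probability at most $(2/3)^{n^2-1}$. So with high probability the veto number is below $r$.

Meanwhile, the random quantity $\mathbb E[f\sigma]$ has mean of order $\sqrt n$ and variance at most $n2^{-n}$. By (4), there are rules with veto number below $r$ and loss at least $c\,2^{r/4}$, for an absolute constant $c>0$.
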